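# Conditional depth based central regions: minimax rates and the cost of the response dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chowdhury and Chaudhuri (2017) proved the Hausdorff consistency of conditional central regions built from the halfspace, spatial or projection depth, for a response in $\mathbb R^p$ and a covariate in a metric space. We obtain this conclusion under weaker conditions and, for the spatial depth, extend it to responses in a separable Hilbert space. We then study the minimax rate, for every covariate distribution, when the conditional law is within a constant factor of a log-concave law. The number of local observations needed for a given relative accuracy is independent of $p$ for the spatial depth and proportional to $p$ for the projection depth. For the halfspace depth it is at most of order $(Cp)^{p/2}$, and the coefficient $1/2$ in the exponent cannot be lowered. The sample central regions attain the upper bounds, and the lower bounds apply to all estimators.

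## 1 Introduction

A depth function ranks the points of a sample space from the center of a distribution outwards. The deepest points that together carry probability $r$ form the $100r\%$ central region, a multivariate analogue of an interquantile interval. Chowdhury and Chaudhuri (2017) estimated the central regions of a conditional distribution by local weighting and based measures of spread and skewness on them. Their Theorems 3.1 and 3.2 give uniform consistency of three conditional depths and, under four regularity conditions on the population depth, Hausdorff consistency of the regions. The response dimension is fixed and finite there, and no rate is given. Infinite dimensional responses are left open in their concluding section.

Most related work concerns regions of a fixed *depth*, without covariates. Their consistency was studied by He and Wang (1997), Zuo and Serfling (2000), Zuo (2003) and Dyckerhoff (2016). Kim (2000) proved root-$n$ inclusions between level sets, and Brunel (2019) obtained the root-$n$ Hausdorff rate for the halfspace depth. In infinite dimensions, Chakraborty and Chaudhuri (2014) proved convergence of the spatial depth on compact sets, and Chowdhury and Chaudhuri (2019) gave pointwise rates for its conditional version. Gnettner, Yeon and Kokoszka (2026) bounded the uniform error of the sample spatial depth on $\mathbb R^p$ independently of $p$.

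These results do not determine how well a region of fixed *probability* can be estimated. Its depth level is unknown and may be extremely small. One must control the estimated level and the movement of the region as the level changes, and both depend on the dimension.

We carry out these two steps for all three depths and prove lower bounds. For laws comparable to a log-concave law, and apart from smoothing bias, the Hausdorff error relative to the diameter, from $k$ local observations, is at most of order
$$
k^{-1/2}\ \text{(spatial)},\qquad (p/k)^{1/2}\ \text{(projection)},\qquad \{(Cp)^{p/2}/k\}^{1/2}\ \text{(halfspace)}.
$$
The first two orders are minimax optimal, and the third has the optimal exponent. To our knowledge, this is new even without covariates.

Section 2 fixes notation. Section 3 contains the consistency theorem and the finite sample bounds, and Section 4 the minimax theory. Section 5 discusses limitations. The theorems are proved in Section 6, and the supporting lemmas in Appendix A.

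## 2 Conditional depths and their central regions

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. The covariate lies in a complete separable metric space $(\mathcal C,d)$, and the response in a real separable Hilbert space $\mathcal H$ of dimension $p\le\infty$. Fix a version $\mu_z$ of the law of $Y$ given $X=z$, fix $x\in\mathcal C$, and write $\mu=\mu_x$. Let $W_1,\dots,W_n$ be nonnegative functions of the covariates with sum one, and put
$$
\mu_n(\cdot)=\sum_i W_i\,\mathbb I(Y_i\in\cdot),\qquad k_n=1/\max_iW_i .
$$
For equal weights on $k$ neighbors, $k_n=k$.

Let $Q$ be a probability measure on $\mathcal H$, and let $S(v)=v/\|v\|$, with $S(0)=0$. The spatial depth is
$$
\rho_Q(y)=1-\|F_Q(y)\|,\qquad F_Q(y)=\int S(y-v)\,Q(dv).
$$
For the other two depths we always take $p<\infty$. The halfspace depth is $\rho_Q(y)=\inf_{\|u\|=1}Q\{v:\langle u,v\rangle\ge\langle u,y\rangle\}$. The projection depth is
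$$
\rho_Q(y)=\frac1{1+O_Q(y)},\qquad O_Q(y)=\sup_{\|u\|=1}\frac{|\langle u,y\rangle-m_Q(u)|}{s_Q(u)} .
$$
Here $m_Q(u)$ and $s_Q(u)$ are the median and the median absolute deviation of $\langle u,\cdot\rangle$ under $Q$. We use the midpoint of an interval of medians and set $0/0=0$.

For $0<r<1$, define
$$
\alpha_Q(r)=\sup\{t:Q(\rho_Q\ge t)\ge r\},\qquad R_Q=\{\rho_Q\ge\alpha_Q(r)\}.
$$
The subscript $\mu$ is omitted. Thus $R$ is the conditional central region, and $R_n=R_{\mu_n}$ is the estimate of Chowdhury and Chaudhuri (2017). We write $d_H$ for the Hausdorff distance between nonempty sets, closed or not. Outer expectations are used where measurability is in question.

## 3 Consistency and rates of convergence of central regions

We begin with consistency, under the following conditions.

**(C1)** In probability, $k_n\to\infty$ and $\sum_iW_i\mathbb I\{d(x,X_i)\ge t\}\to0$ for every $t>0$.

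**(C2)** $\mu_z\to\mu$ weakly as $z\to x$.

**(C3)** The support of $\mu$ is connected. For the halfspace and projection depths, $\mu$ has a Lebesgue density. For the spatial depth, $\mu$ has no atoms and, if $p\ge2$, is not concentrated on a line.

**Theorem 3.1.** *Under (C1)–(C3), for each of the three depths and every $0<r<1$,*
$$
\sup_{y\in\mathcal H}|\rho_{\mu_n}(y)-\rho(y)|\to0\qquad\text{and}\qquad d_H(R_n,R)\to0
$$
*in probability. For the spatial depth, $p=\infty$ is allowed. Both limits hold almost surely if (C1) and $(\log n)\sum_iW_i^2\to0$ hold almost surely.*

The hypotheses of Theorem 3.1 of Chowdhury and Chaudhuri (2017) imply those of our almost sure statement. We need neither their continuous positive densities near $x$ nor their conditions (A2) and (A4)–(A7). For the projection depth, they verified the last four conditions only for elliptical laws. In finite dimensions, Theorem 3.1 is close to the continuity results of Zuo (2003) and Dyckerhoff (2016). In infinite dimensions the regions are not compact, and we use strong monotonicity of $F$ instead.

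A uniform rate requires a restriction on $\mu$. A probability measure $\nu$ is log-concave if
$$
\nu((1-t)D+tB)\ge\nu(D)^{1-t}\nu(B)^t
$$
for Borel sets $D,B$ and $0<t<1$, with inner measure on the left. Such measures have all moments, and the class is preserved by continuous linear maps and weak limits (Borell, 1974). Let $\bar y$ and $\Sigma$ be the mean and covariance of $\nu$, and $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $\Sigma$.

For $K\ge1$, we write $\mu\in\mathcal L_K$ if $K^{-1}\nu\le\mu\le K\nu$ for some log-concave $\nu$ with $\Sigma\ne0$. For the halfspace and projection depths we also require $\Sigma$ to be invertible. The class $\mathcal L_1$ contains the nondegenerate Gaussian laws and the uniform laws on convex bodies. Larger $K$ permits multimodal and discontinuous densities. No bound is imposed on the condition number of $\Sigma$.

To measure the bias, put $\psi_Q=\log\rho_Q$ for the projection depth and $\psi_Q=\rho_Q$ otherwise. For the spatial depth let $\kappa(Q,\mu)=\sup_y\|F_Q(y)-F(y)\|$. For the other depths let $\kappa(Q,\mu)=\sup_H|Q(H)-\mu(H)|$, the supremum being over closed halfspaces. Define $\delta(Q,\mu)$ as the infimum of the numbers $b\ge\kappa(Q,\mu)$ such that
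$$
\mu(\psi\ge t+b)-b\le Q(\psi\ge t)\le\mu(\psi\ge t-b)+b\quad\text{for all }t. \tag{3.1}
$$
Thus $\delta$ is the larger of $\kappa$ and the Lévy distance between the two laws of $\psi$. The bias and the loss are
$$
b_n=\max_{i:W_i>0}\delta(\mu_{X_i},\mu),\qquad \ell(D)=\min\Big\{1,\frac{d_H(D,R)}{\operatorname{diam}R}\Big\}.
$$

**Theorem 3.2.** *Let $\mu\in\mathcal L_K$. There is a constant $C$, depending only on $r$ and $K$, such that for every $n$ and all weights,*
$$
\mathbb E[\ell(R_n)\mid X_1,\dots,X_n]\le C\Big(Ab_n+\sqrt{\Gamma/k_n}\Big),
$$
*where*

*(a) $A=\Gamma=1$ for the spatial depth, $1\le p\le\infty$;*

*(b) $A=1$ and $\Gamma=p$ for the projection depth;*

*(c) $A=\Gamma=(Cp)^{p/2}$ for the halfspace depth.*

Since $|\operatorname{diam}R_n-\operatorname{diam}R|\le2d_H(R_n,R)$, both theorems carry over to $\operatorname{diam}R_n$ as an estimate of the conditional spread.

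The next result bounds the bias in standard models. Part (b) applies to functional location-scale models even when the conditional laws are mutually singular.

**Proposition 3.3.** *(a) We have $\delta(Q,\mu)\le2\,\mathrm{TV}(Q,\mu)$, where $\mathrm{TV}$ is the total variation distance.*

*(b) Let $Y\sim\mu\in\mathcal L_K$, and let $Q$ be the law of $\bar y+l+(1+w)(Y-\bar y)$. Put $\|l\|_*=\|\Sigma^{-1/2}l\|$. For the spatial depth with $\lambda_5>0$, one may instead take $\|l\|_*=\|l\|/\sqrt{\lambda_5}$. There are $c,C>0$, depending only on $K$, such that $\delta(Q,\mu)\le C(|w|+\|l\|_*)$ whenever $|w|+\|l\|_*\le c$.*

## 4 Minimax rates and the role of the response dimension

Fix any law for $X$, and put $\phi(h)=\mathbb P\{d(x,X)\le h\}$. Let $\omega$ be a continuous increasing bijection of $[0,\infty)$. Our model consists of all families $(\mu_z)$ with
$$
\mu_x\in\mathcal L_K,\qquad \delta(\mu_z,\mu_x)\le\omega(d(x,z))\quad\text{for all }z .
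$$
Let $\mathcal R_n=\inf_{\hat R}\sup\mathbb E\,\ell(\hat R)$, where the infimum is over all set-valued estimators and the supremum is over the model. For $A,\Gamma\ge1$, define
$$
h_n=\min\{h>0:n\phi(h)A^2\omega(h)^2\ge\Gamma\},\qquad e_n(A,\Gamma)=\min\{1,A\omega(h_n)\}.
$$
The minimum exists because $\phi$ is right continuous.

**Theorem 4.1.** *There are $c,C>0$, depending only on $r$ and $K$, with the following properties.*

*(a) For the spatial depth and $1\le p\le\infty$, $\ c\,e_n(1,1)\le\mathcal R_n\le C\,e_n(1,1)$.*

*(b) For the projection depth, $\ c\,e_n(1,p)\le\mathcal R_n\le C\,e_n(1,p)$.*

*(c) For the halfspace depth and every $0\le\gamma<1/2$,*
$$
c_\gamma\,e_n(p^{\gamma p},p^{\gamma p})\le\mathcal R_n\le C\,e_n\big((Cp)^{p/2},(Cp)^{p/2}\big),
$$
*where $c_\gamma>0$ depends only on $r$ and $\gamma$.*

*The upper bounds are attained by $R_n$ with equal weights on $\{i:d(x,X_i)\le h_n\}$. The lower bounds hold even if every $\mu_z$ is known to be log-concave.*

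For example, let $\omega(h)=h^\beta$. If $\phi(h)\asymp h^D$ for $h\le1$, the rates in (a) and (b) are $n^{-\beta/(2\beta+D)}$ and, for $p\le n$, $(p/n)^{\beta/(2\beta+D)}$. If $\log(1/\phi(h))\asymp h^{-2}$ near zero, as for a Brownian covariate, the rate in (a) is $(\log n)^{-\beta/2}$. Removing the covariate isolates the effect of $p$.

**Corollary 4.2.** *Suppose $X=x$ almost surely, and let $n(\varepsilon,p)$ be the least $n$ with $\mathcal R_n\le\varepsilon$. For $\varepsilon<c$, uniformly in $p$,*
$$
n(\varepsilon,p)\asymp\varepsilon^{-2}\ \text{(spatial)},\qquad n(\varepsilon,p)\asymp p\,\varepsilon^{-2}\ \text{(projection)}.
$$
*For the halfspace depth, $0\le\gamma<1/2$ and $\varepsilon<c_\gamma$,*
$$
c_\gamma^2\,p^{\gamma p}\varepsilon^{-2}\le n(\varepsilon,p)\le(Cp)^{p/2}\varepsilon^{-2}.
$$

The scale $p^{p/2}$ is familiar from volume thresholds for random polytopes in a ball (Pivovarov, 2007). The halfspace depth of a random point from a log-concave law has been studied by Brazitikos, Giannopoulos and Pafis (2022), Giannopoulos and Tziotziou (2025) and Pafis (2026). Lemma 6.9 below belongs to this line of work, and we claim no priority for it. Theorem 4.1(c) shows that the same scale limits every estimator of the central region.

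## 5 Concluding remarks

In fixed dimension the three central regions have the same minimax rate. In growing dimension they behave very differently, and only the spatial region can be estimated at no extra cost. The halfspace region is expensive because a typical point can have depth as small as $p^{-p/2}e^{O(p)}$. In a direction with an exponential tail, the region then extends far beyond the data.

Some questions remain. The bounds in Theorem 4.1(c) agree in the leading exponent, but not up to a constant independent of $p$. Outside $\mathcal L_K$, which excludes polynomial tails, we prove only consistency. The optimal bandwidth depends on $\omega$ and $\phi$, and we have not studied its adaptive choice.

## 6 Proofs of the theorems

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and $K$ and may change between occurrences. Put $q=\min(r,1-r)/2$ and $\alpha=\alpha(r)$. Let $a(\cdot)=\log\alpha(\cdot)$ for the projection depth and $a(\cdot)=\alpha(\cdot)$ otherwise. For $0<r'<1$, the definition gives
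$$
\mu(\psi\ge a(r'))\ge r',\qquad \mu(\psi\ge t)<r'\quad\text{for }t>a(r'). \tag{6.1}
$$

For the spatial depth we use Gaussian projections. Let $(e_j)$ be an orthonormal basis, chosen to diagonalize $\Sigma$ when $\mu\in\mathcal L_K$. With independent standard normal $g_j$, put $g(v)=\sum_jg_j\langle v,e_j\rangle$ where the series converges, and $g(v)=0$ elsewhere. Let $G^Q_g$ be the distribution function of $g(\cdot)$ under $Q$, and put
$$
P_g(y)=\min\{G_g(g(y)),\,1-G_g(g(y))\}.
$$
The use of such projections to bound the error of $F$ independently of the dimension, in Lemmas 6.2(a) and 6.6(a), follows Gnettner, Yeon and Kokoszka (2026).

Theorem 3.1 rests on three lemmas.

**Lemma 6.1.** *Let $b,\varepsilon\ge0$, $0\le\eta\le q$ and $T\le\infty$. Suppose that $|\min(\psi_Q,T)-\min(\psi,T)|\le\varepsilon$ everywhere and that*
$$
\mu(\psi\ge t+b)-\eta\le Q(\psi\ge t)\le\mu(\psi\ge t-b)+\eta\quad\text{for all }t. \tag{6.2}
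$$
*Put $t_-=a(r+\eta)-b-2\varepsilon$ and $t_+=a(r-\eta)+b+2\varepsilon$. If $t_+<T$, then both $R$ and $R_Q$ contain $\{\psi\ge t_+\}$ and are contained in $\{\psi\ge t_-\}$.*

**Lemma 6.2.** *Consider the spatial depth. In (b)–(d), assume that $\mu$ has no atoms.*

*(a) $\sup_y\|F_Q(y)-F_{Q'}(y)\|^2\le2\pi\,\mathbb E_g\sup_t|G_g^Q(t)-G_g^{Q'}(t)|^2$.*

*(b) $\langle F(y')-F(y),v\rangle=\sqrt{2\pi}\,\mathbb E_g\big[g(v)\{G_g(g(y'))-G_g(g(y))\}\big]$.*

*(c) $\mathbb E_gP_g(y)\ge\rho(y)/(2\pi)$, and $\alpha\ge(1-r)^2/64$.*

*(d) $\rho(y)\le2\int\min(1,\|v\|/\|y\|)\,\mu(dv)$ for $y\ne0$, and the range of $F$ contains the open unit ball.*

**Lemma 6.3.** *Assume (C3).*

*(a) If $Q_j\to\mu$ weakly, then $\sup|\psi_{Q_j}-\psi|\to0$. Also, $\psi$ is continuous.*

*(b) The function $a$ is continuous on $(0,1)$, and $d_H(\{\psi\ge a(r)-\xi\},\{\psi\ge a(r)+\xi\})\to0$ as $\xi\downarrow0$.*

**Proof of Theorem 3.1.** Let $Q_j\to\mu$ weakly. By Lemma 6.3(a), $\sup|\psi_{Q_j}-\psi|\to0$, and hence $\sup|\rho_{Q_j}-\rho|\to0$. The laws of the continuous function $\psi$ also converge, so (3.1) holds for $Q_j$ with some $b_j\to0$. Apply Lemma 6.1 with $T=\infty$ and $b=\eta=b_j$. Lemma 6.3(b) gives $t_\pm\to a(r)$, and then $d_H(R_{Q_j},R)\to0$.

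It remains to show that $\mu_n\to\mu$ weakly, in probability or almost surely. Let $f$ be continuous with $|f|\le1$. Given the covariates, $\int f\,d\mu_n$ has variance at most $1/k_n$. Its conditional mean $\sum_iW_i\int f\,d\mu_{X_i}$ tends to $\int f\,d\mu$ by (C1) and (C2). Under the almost sure hypotheses, Hoeffding's bound $2\exp\{-t^2/(2\sum_iW_i^2)\}$ for a deviation $t$ is almost surely summable, and the Borel–Cantelli lemma applies conditionally. Since countably many such $f$ determine weak convergence on $\mathcal H$, the proof is complete. ∎

In the lemmas for Theorem 3.2, $\mu\in\mathcal L_K$ has reference measure $\nu$. Put
$$
\sigma^2=\sum_j\lambda_j,\qquad \sigma_g^2=\sum_j\lambda_jg_j^2,\qquad N(v)^2=\mathbb E_g\big[g(v)^2/\sigma_g^2\big].
$$
For almost every $g$, the series for $g(\cdot)$ converges $\nu$-almost surely, by Fubini's theorem. It also converges in $L^2(\nu)$, because its centered terms are orthogonal. Its law under $\nu$ is therefore log-concave with variance $\sigma_g^2\in(0,\infty)$. The function $N$ is a measurable seminorm, possibly taking the value $\infty$, and
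$$
\int N(y-\bar y)^2\,\nu(dy)=1. \tag{6.3}
$$

**Lemma 6.4.** *(a) Suppose that the law of $f$ under $\nu$ is log-concave, with mean $t_0$ and variance $\sigma_f^2>0$. The distribution function $G$ of $f$ under $\mu$ satisfies $G'\le K/\sigma_f$ and $|t-t_0|G'(t)\le C$ almost everywhere, and*
$$
|G(t+w)-G(t)|\ge c\min\{G(t),1-G(t)\}\min(1,|w|/\sigma_f).
$$

*(b) Every ball of radius $t$ has $\mu$-measure at most $C\sqrt{t/\sigma}$.*

The next lemma controls the depth level. It is a form of the isoperimetric inequality for log-concave measures; see Kannan, Lovász and Simonovits (1995) and, for the method of proof, Bobkov (2007).

**Lemma 6.5.** *Let $q\le r_1<r_2\le1-q$, and let $B$ be a convex Borel set with $\nu(B)\ge1-q/(2K)$. Suppose that, for some $L>0$,*
$$
\psi((1-t)y+tz)\ge a(r_1)-Lt
$$
*whenever $y,z\in B$, $\psi(y)\ge a(r_1)$ and $0\le t\le1$. Then $a(r_1)-a(r_2)\le CL(r_2-r_1)$.*

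**Lemma 6.6.** *Condition on the covariates, and put $\bar\mu=\sum_iW_i\mu_{X_i}$.*

*(a) For measurable real $f$, $\ \mathbb E\sup_t|(\mu_n-\bar\mu)(f\ge t)|^2\le16/k_n$.*

*(b) Let $p<\infty$, $0<v\le1$ and $V=p\log(e/v)$. Let $Z_v$ be the supremum of $|(\mu_n-\bar\mu)(H)|$ over closed halfspaces with $\bar\mu(H)\le v$. Then $\mathbb EZ_v\le C(\sqrt{vV/k_n}+V/k_n)$.*

Part (a) of the following lemma is a variant of Lemma 6 of Brunel (2019).

**Lemma 6.7.** *(a) Let $D(\xi)=\{y\in\mathbb R^p:\langle u,y\rangle\le h(u)+\xi\text{ for all unit }u\}$. Suppose that $D(0)$ is bounded and contains a ball of radius $t>0$. If $0\le\xi\le t$ and $D(-\xi)\subset D'\subset D(\xi)$, then $d_H(D',D(0))\le(\xi/t)\operatorname{diam}D(0)$. The distance and the diameter may be computed in any one norm.*

*(b) If $\Sigma=I$, every compact convex set of $\mu$-measure at least $r$ contains a ball of radius $c/p$.*

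**Lemma 6.8.** *For the projection depth with $\bar y=0$ and $\Sigma=I$, we have $|m(u)|\le C$ and $c\le s(u)\le C$ for all unit $u$. If $\kappa(Q,\mu)\le c$, then $\sup|\psi_Q-\psi|\le C\kappa(Q,\mu)$.*

**Lemma 6.9.** *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that the halfspace depth of every nondegenerate log-concave $\nu$ on $\mathbb R^p$ satisfies $\nu\{\rho_\nu\ge(c_\varepsilon/p)^{p/2}\}\ge1-\varepsilon$.*

**Proof of Theorem 3.2.** Condition on the covariates and fix $b>b_n$. We prove the bounds with $b$ and then let $b\downarrow b_n$. By averaging, $\kappa(\bar\mu,\mu)\le b$ and $\bar\mu$ satisfies (3.1). So $\mu_n$ satisfies (6.2) with
$$
\eta=b+\sup_t|(\mu_n-\bar\mu)(\psi\ge t)|,\qquad \mathbb E\eta\le b+4k_n^{-1/2}.
$$
Write $\kappa=\kappa(\mu_n,\mu)$. Since $\ell\le1$, a bound of the form $\ell(R_n)\le CU$ needs proof only when $U$ is below a small constant.

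*Proof of (a).* Lemmas 6.2(a) and 6.6(a) give $\mathbb E\kappa\le b+\sqrt{32\pi/k_n}$. It suffices to show that $\ell(R_n)\le C(\eta+\kappa)$. We use Lemma 6.1 with $T=\infty$ and $\varepsilon=\kappa$.

By Lemmas 6.2(b) and 6.4(a) and the Cauchy–Schwarz inequality,
$$
|\rho(y')-\rho(y)|\le\sqrt{2\pi}\,K\,N(y'-y).
$$
In view of (6.3), Lemma 6.5 applies with $B=\{y:N(y-\bar y)^2\le2K/q\}$ and $L=C$. Hence
$$
t_+-t_-\le C(\eta+\kappa). \tag{6.4}
$$

Now let $\rho(y)\ge\alpha/2$, let $y'\ne y$, and put $v=y'-y$. Since $G_g$ is nondecreasing, the same two lemmas give
$$
\|v\|\,\|F(y')-F(y)\|\ge c\,\mathbb E_g\big[P_g(y)\,|g(v)|\min(1,|g(v)|/\sigma_g)\big].
$$
By Lemma 6.2(c), $\mathbb E_gP_g(y)\ge c_1$ for some $c_1=c_1(r)>0$. Recall that $g(v)/\|v\|$ is standard normal and $\mathbb E\sigma_g^2=\sigma^2$. So, for a suitable $c_2=c_2(r)>0$, the event $\{|g(v)|\ge c_2\|v\|,\ \sigma_g\le\sigma/c_2\}$ has probability at least $1-c_1/2$. Restricting the expectation to this event yields
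$$
\|F(y')-F(y)\|\ge c\min(1,\|y'-y\|/\sigma). \tag{6.5}
$$

By Lemma 6.4(b), $R$ lies in no ball of radius $c\sigma$. Thus $\operatorname{diam}R\ge c\sigma$. Applying (6.5) to a zero $y$ of $F$ and a point $y'\in R$ with $\|y'-y\|\ge c\sigma$ also shows that $1-\alpha\ge c$. So $\alpha/2\le t_-\le t_+<1$ when $\eta+\kappa$ is small.

If $t_-\le\rho(y)<t_+$, Lemma 6.2(d) supplies $y'$ with $F(y')=(1-t_+)S(F(y))$. Then $\rho(y')=t_+$ and $\|F(y')-F(y)\|\le t_+-t_-$. By (6.4) and (6.5), $\|y'-y\|\le C\sigma(\eta+\kappa)$. Lemma 6.1 now gives $d_H(R_n,R)\le C\sigma(\eta+\kappa)$, which proves (a).

The other two depths and their quantities $\kappa$ and $\delta$ are affine invariant, and Lemma 6.7(a) holds in every norm. We may therefore choose coordinates with $\bar y=0$ and $\Sigma=I$, while computing $\ell$ in the original norm.

*Proof of (b).* We may assume $k_n\ge p$. Lemma 6.6(b) with $v=1$ gives $\mathbb E\kappa\le b+C\sqrt{p/k_n}$. Again it suffices to show that $\ell(R_n)\le C(\eta+\kappa)$. By Lemma 6.8, we can use Lemma 6.1 with $T=\infty$ and $\varepsilon=C\kappa$.

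Lemma 6.8 also shows that $O$ is $C$-Lipschitz and
$$
c(1+\|y\|)\le1+O(y)\le C_1(1+\|y\|). \tag{6.6}
$$
Together with Lemma 6.4(b), this gives $e^{-a(r_1)}\ge c\sqrt p$ for $r_1\ge q$. Let $B$ be the centered ball of radius $\sqrt{2Kp/q}$. If $y,z\in B$ and $\psi(y)\ge a(r_1)$, then
$$
1+O((1-t)y+tz)\le e^{-a(r_1)}+Ct\sqrt p\le e^{-a(r_1)+Ct}.
$$
So Lemma 6.5 applies with $L=C$, and (6.4) holds here too.

Put $\tau=1/\alpha\ge c\sqrt p$. We claim that $R$ contains a ball of radius $c\tau$. If $\tau\ge2C_1$, this follows from (6.6). Otherwise $\tau$ and $p$ are both bounded, and it follows from Lemma 6.7(b). Finally,
$$
\{\psi\ge t\}=\{y:\langle u,y\rangle\le m(u)+(e^{-t}-1)s(u)\text{ for all unit }u\}.
$$
Moving $t$ from $a(r)$ to $t_\pm$ changes these constraints by at most $C\tau(\eta+\kappa)$. Lemmas 6.1 and 6.7(a) complete the proof of (b).

*Proof of (c).* By Lemma 6.9, there is $\beta=(c/p)^{p/2}\le1/e$ such that the convex set $B=\{\rho_\nu\ge\beta\}$ has $\nu(B)\ge1-q/(2K)$. Since $\mu(B)\ge r$ and $\rho\ge\rho_\nu/K$, we have $\beta/K\le\alpha\le1/2$. Put $\Lambda=\log(1/\beta)$.

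Fix $y\in\mathbb R^p$, $z\in B$ and a unit vector $u$. Let $H_t=\{v:\langle u,v\rangle\ge\langle u,(1-t)y+tz\rangle\}$. Log-concavity gives
$$
\nu(H_t)\ge\nu(H_0)^{1-t}\beta^t\ge(1-t\Lambda)\nu(H_0).
$$
The halfspaces are nested, so $\mu(H_0\setminus H_t)\le K^2t\Lambda\,\mu(H_0)$. It follows that
$$
\rho((1-t)y+tz)\ge(1-K^2t\Lambda)_+\,\rho(y).
$$
Lemma 6.5, with $L=K^2\Lambda\,\alpha(r-\eta)$, gives $\alpha(r-\eta)-\alpha(r+\eta)\le C\Lambda\eta\,\alpha(r-\eta)$. For small $\Lambda\eta$, this implies
$$
\alpha(r-\eta)-\alpha(r+\eta)\le C\Lambda\eta\,\alpha. \tag{6.7}
$$

We may assume $b\le\alpha$, since the assertion is otherwise trivial. Put $T=2\alpha$, $v=\min(1,3\alpha)$ and $\varepsilon=b+Z_v$. If $\mu(H)\le T$, then $\bar\mu(H)\le v$, and so $|\mu_n(H)-\mu(H)|\le\varepsilon$. If $\mu(H)>T$, then $H$ contains a halfspace of $\mu$-measure exactly $T$, and so $\mu_n(H)\ge T-\varepsilon$. Taking infima shows that $|\min(\rho_{\mu_n},T)-\min(\rho,T)|\le\varepsilon$.

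Let $U=\Lambda\eta+\varepsilon/\alpha$ be small. By (6.7), $|t_\pm-\alpha|\le CU\alpha$, so $t_+<T$ and Lemma 6.1 applies. The set $\{\rho\ge t\}$ is defined by the constraints $\langle u,y\rangle\le h_t(u)$, where $h_t(u)$ is the $(1-t)$-quantile of $\langle u,\cdot\rangle$. Lemma 6.4(a) gives $|h_{t_\pm}(u)-h_\alpha(u)|\le CU$. By Lemma 6.7, $\ell(R_n)\le CpU$. With $V=p\log(e/v)\le Cp\Lambda$, Lemma 6.6 yields
$$
\mathbb E\,\ell(R_n)\le Cp\Big\{\Lambda(b+k_n^{-1/2})+\frac b\alpha+\sqrt{\frac V{k_n\alpha}}+\frac V{k_n\alpha}\Big\}.
$$
The last term can be dropped because $\ell\le1$. Now use $1/\alpha\le K(p/c)^{p/2}$ and $\Lambda\le Cp\log(ep)$. The polynomial factors in $p$ are absorbed by enlarging $C$ in $(Cp)^{p/2}$. ∎

**Proof of Proposition 3.3.** Part (a) follows from the definitions and $\|S\|\le1$.

For (b), let $f$ be $\langle u,\cdot\rangle$ or $g$. By Lemma 6.4(a), the distribution functions of $f$ under $Q$ and $\mu$ differ by at most $C(|w|+|f(l)|/\sigma_f)$. The Cauchy–Schwarz inequality gives $|f(l)|/\sigma_f\le\|\Sigma^{-1/2}l\|$. Moreover, $\sigma_g^2\ge\lambda_5\sum_{j\le5}g_j^2$, $\mathbb E(\sum_{j\le5}g_j^2)^{-2}=1/3$ and $\mathbb Eg(l)^4=3\|l\|^4$. Hence $N(l)^2\le\|l\|^2/\lambda_5$.

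Thus $\kappa(Q,\mu)\le C(|w|+\|l\|_*)$, where Lemma 6.2(a) is used for the spatial depth. In all three cases $\sup|\psi_Q-\psi|\le C\kappa(Q,\mu)$. If $M$ is the stated location-scale map, then $\psi_Q(My)=\psi(y)$. So $|\psi(My)-\psi(y)|\le C\kappa(Q,\mu)$ for all $y$, which gives (3.1). ∎

**Proof of Theorem 4.1.** Write $e_n=e_n(A,\Gamma)$.

*Upper bounds.* The number $k$ of covariates within distance $h_n$ of $x$ is binomial with parameters $n$ and $\phi(h_n)$. Also, $b_n\le\omega(h_n)$. Define the estimate arbitrarily when $k=0$. We have
$$
\mathbb E\min(1,\sqrt{\Gamma/k})\le\Big(\mathbb E\frac{2\Gamma}{k+1}\Big)^{1/2}\le\Big(\frac{2\Gamma}{n\phi(h_n)}\Big)^{1/2}\le\sqrt2A\omega(h_n).
$$
Theorem 3.2 gives the upper bounds.

*Reduction for the lower bounds.* Constants in case (c) may now depend on $\gamma$. For each $0<\theta\le1$, we shall construct log-concave laws $Q_0,\dots,Q_J$, $J\ge1$, such that
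$$
\begin{gathered}
\mathrm{TV}(Q_j,Q_0)\le C\theta/A,\qquad \mathrm{KL}(Q_j,Q_0)\le C\theta^2\log(J+1)/\Gamma,\\
d_H(R_{Q_i},R_{Q_j})\ge c\,\theta\max_l\operatorname{diam}R_{Q_l}\quad(i\ne j).
\end{gathered} \tag{6.8}
$$
Here KL is the Kullback–Leibler divergence. Take $\theta=c_0e_n$. Under hypothesis $j$, let $\mu_z=Q_j$ if $d(x,z)<h_n$, and $\mu_z=Q_0$ otherwise. For small $c_0$, Proposition 3.3(a) shows that these families belong to the model.

Minimality of $h_n$ gives $n\mathbb P\{d(x,X)<h_n\}\le\Gamma/e_n^2$. So, for small $c_0$, each law of the sample has divergence at most $\log(J+1)/20$ from the law under hypothesis $0$. Under this condition, every test among the hypotheses has maximal error probability bounded below by an absolute constant (Tsybakov, 2009, Theorems 2.2 and 2.5). By (6.8), an estimate with loss below $c\theta/2$ identifies the hypothesis. Hence $\mathcal R_n\ge ce_n$.

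*Construction for (a).* Let $Q_0$ be centered Gaussian with $\lambda_1=1$ and $\sum_j\lambda_j\le2$. Let $Q_1$ be its translate by $\theta e_1$. Then $\mathrm{KL}=\theta^2/2$ and $\mathrm{TV}\le\theta$. The two regions are translates at Hausdorff distance $\theta$. Their diameter is at most $C$, by Lemma 6.2(c) and (d).

*Construction for (b).* Take a maximal family of unit vectors $v_1,\dots,v_J$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. Each set $\{u:|\langle u,v_j\rangle|>1/2\}$ has spherical measure at most $2e^{-p/8}$, and these sets cover the sphere. So $\log(J+1)\ge cp$.

Let $Q_0=N(0,I)$, and let $Q_j$ be its image under $I+\theta v_jv_j^{\top}$. Then
$$
\mathrm{KL}(Q_j,Q_0)=\theta+\theta^2/2-\log(1+\theta)\le\theta^2,
$$
and $\mathrm{TV}\le\theta$ by Pinsker's inequality. The region $R_{Q_0}$ is a centered ball, of radius $t$ say, and $R_{Q_j}$ is its image. In direction $v_j$, the support function of $R_{Q_j}$ is $t(1+\theta)$, while that of every other region is at most $t(1+\theta/2)$. All diameters are at most $4t$, so (6.8) holds.

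*Construction for (c).* For $p$ below any fixed $p_0=p_0(r,\gamma)$, the number $A=\Gamma=p^{\gamma p}$ is bounded, and $N(0,I)$ and $N(\theta e_1,I)$ satisfy (6.8). Assume from now on that $p$ is large, and put $L=\gamma p\log p$.

For $0\le\theta\le1$, let $Q^\theta$ be the law of an independent pair $(U,Z)$. Here $U$ is uniform on the unit ball of $\mathbb R^{p-1}$, and $Z$ has the log-concave density
$$
f_\theta(t)=c_\theta\exp\{-|t|-\theta(t-L)_+\},\qquad c_\theta^{-1}=2-\frac{\theta e^{-L}}{1+\theta}.
$$
We compare $Q^\theta$ with $Q^0$. We have $1/2\le c_\theta\le2/3$ and
$$
|f_\theta(t)/f_0(t)-1|\le\theta e^{-L}+\theta(t-L)_+ .
$$
Integration gives $\mathrm{TV}\le C\theta e^{-L}$ and $\mathrm{KL}\le\chi^2\le C\theta^2e^{-L}$. These are the first two requirements in (6.8).

Let $R^\theta$ be the central region of $Q^\theta$, and $\alpha_\theta$ its depth level. Lemma 6.9 gives $\alpha_\theta\ge(c/p)^{p/2}$. Since $Q^\theta(R^\theta)\ge r$, the region contains a point $(y,t)$ with $r/2\le\|y\|^{p-1}\le1$. The cap of the unit ball beyond $y$ lies in a ball of radius $(1-\|y\|^2)^{1/2}$. Therefore
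$$
\alpha_\theta\le(1-\|y\|^2)^{(p-1)/2}\le\Big\{\frac{2\log(2/r)}{p-1}\Big\}^{(p-1)/2}.
$$
Consequently $\tau=\log(c_\theta/\alpha_\theta)=\tfrac12p\log p+O(p)$, uniformly in $\theta$. For large $p$, we obtain $\alpha_\theta\le1/6$ and $\tau-L\ge cp\log p$.

We claim that the least value of the last coordinate on $R^\theta$ is $-\tau$. Since $\mathbb P(Z\le-\tau)=\alpha_\theta$, no smaller value occurs. To see that $(0,-\tau)\in R^\theta$, take a closed halfspace with this point on its boundary.

If its inward normal has nonnegative last coordinate, its probability is at least $\mathbb P(Z\ge0)/2\ge1/6$. Otherwise it is an event $\{Z\le-\tau+V\}$, where $V$ is a linear function of $U$ and hence symmetric. With $G$ the distribution function of $Z$, its probability is the expectation of
$$
\tfrac12\{G(-\tau+V)+G(-\tau-V)\}.
$$
This expression equals $\alpha_\theta\cosh V$ when $|V|\le\tau$, and is at least $G(0)/2\ge1/4$ otherwise. In every case the probability is at least $\alpha_\theta$, which proves the claim.

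For $t\ge L$, we have $\mathbb P(Z\ge t)\le c_\theta e^{-t-\theta(t-L)}$. So the greatest value of the last coordinate on $R^\theta$ is at most
$$
\frac{\tau+\theta L}{1+\theta}\le\tau-\frac\theta2(\tau-L).
$$
The least and greatest values therefore sum to at most $-\theta(\tau-L)/2$. For $R^0$ they sum to zero, by symmetry. Hence
$$
d_H(R^\theta,R^0)\ge\theta(\tau-L)/4\ge c\,\theta p\log p .
$$
Each region lies in the product of the unit ball and an interval of length $Cp\log p$. This proves (6.8). ∎

**Proof of Corollary 4.2.** Here $\phi\equiv1$, so $e_n(A,\Gamma)=\min(1,\sqrt{\Gamma/n})$. Apply Theorem 4.1. ∎

## Appendix A Proofs of the lemmas

**Proof of Lemma 6.1.** For $t\le T$, the first hypothesis gives
$$
\{\psi\ge t\}\subset\{\psi_Q\ge t-\varepsilon\},\qquad\{\psi_Q\ge t\}\subset\{\psi\ge t-\varepsilon\}.
$$
By (6.1) and (6.2),
$$
Q(\psi_Q\ge t_-+\varepsilon)\ge Q(\psi\ge t_-+2\varepsilon)\ge\mu(\psi\ge a(r+\eta))-\eta\ge r.
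$$
For $t_+-\varepsilon<t<T$, we similarly get $Q(\psi_Q\ge t)\le\mu(\psi\ge t-\varepsilon-b)+\eta<r$. So $R_Q=\{\psi_Q\ge t\}$ for some $t\in[t_-+\varepsilon,t_+-\varepsilon]$. The two inclusions now give the assertion for $R_Q$. For $R$, use $t_-\le a(r)\le t_+$. ∎

**Proof of Lemma 6.2.** Gaussian regression gives $\mathbb E_g[g(v)\operatorname{sign}g(w)]=\sqrt{2/\pi}\,\langle v,S(w)\rangle$. By Fubini's theorem,
$$
\langle F_Q(y),v\rangle=\sqrt{\pi/2}\;\mathbb E_g\big[g(v)\{G^Q_g(g(y))+G^Q_g(g(y)-)-1\}\big].
$$
The Cauchy–Schwarz inequality proves (a).

Let $Y,Y'$ be independent with the atomless law $\mu$. Then $g(Y)\ne g(Y')$ almost surely, so $G_g$ is continuous for almost every $g$. This proves (b).

For (c), let $\vartheta$ be the angle between $y-Y$ and $y-Y'$. Their Gaussian projections have opposite signs with conditional probability $\vartheta/\pi$. Hence
$$
\mathbb E\vartheta/\pi=\mathbb E_g\big[2G_g(g(y))\{1-G_g(g(y))\}\big]\in[\mathbb E_gP_g(y),\,2\mathbb E_gP_g(y)].
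$$
Also, $\mathbb E(1-\cos\vartheta)=1-\|F(y)\|^2\in[\rho(y),2\rho(y)]$. Since $2\vartheta^2/\pi^2\le1-\cos\vartheta\le\vartheta$, we obtain
$$
(\mathbb E_gP_g(y))^2\le\rho(y)\le2\pi\,\mathbb E_gP_g(y).
$$
Given $g$, the variable $P_g(Y)$ is uniform on $[0,1/2]$. If $\mathbb E_gP_g(y)\le t$, then $\mathbb P_g\{P_g(y)\le2t\}\ge1/2$. Fubini's theorem therefore gives $\mu\{y:\mathbb E_gP_g(y)\le t\}\le8t$. Take $t=(1-r)/8$ to bound $\alpha$.

For (d), combine $\rho(y)\le\|S(y)-F(y)\|$ with
$$
\|S(v)-S(w)\|\le2\min(1,\|v-w\|/\|v\|). \tag{A.1}
$$
For the range we use the usual minimization argument, as in Chakraborty and Chaudhuri (2014). Let $\|u\|<1$. The function $\int(\|y-v\|-\|v\|)\,\mu(dv)-\langle u,y\rangle$ is continuous and convex in $y$. It is at least $\|y\|\{1-\|u\|-o(1)\}$ as $\|y\|\to\infty$, so it has a minimizer. Its Gâteaux gradient $F(y)-u$ vanishes there. ∎

**Proof of Lemma 6.3.** (a) For the spatial depth, use a Skorokhod coupling $Y_j\to Y$. By (A.1), for every $t>0$,
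$$
\sup_y\|F_{Q_j}(y)-F(y)\|\le2\sup_y\mathbb P(\|Y-y\|\le t)+2\,\mathbb E\min(1,\|Y_j-Y\|/t).
$$
The second term tends to zero with $j$. The first is at most $2\mathbb P(\|Y-Y'\|\le2t)^{1/2}$ for an independent copy $Y'$, and this tends to zero with $t$.

For the halfspace depth, use the fact that weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao, 1962).

For the projection depth, let $u_j\to u$ on the sphere. The law of $\langle u_j,\cdot\rangle$ under $Q_j$ converges to that of $\langle u,\cdot\rangle$ under $\mu$. The limit is continuous and its support is an interval. Its median and median absolute deviation are thus unique, and the latter is positive. So $m_{Q_j}(u_j)\to m(u)$ and $s_{Q_j}(u_j)\to s(u)$. By compactness, the convergence is uniform in $u$, the limits are continuous, and $\min s>0$. Hence $|O_{Q_j}-O|\le o(1)(1+O)$ uniformly, as required.

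Applying these conclusions to translates of $\mu$ proves that $\psi$ is continuous.

(b) The support of the law of $\psi$ is the closure of a continuous image of a connected set. It is therefore an interval, and so $a$ is continuous.

Consider the spatial depth. If $p=1$, its level sets are intervals between quantiles, and the assertion follows from continuity of the quantile function. Let $p\ge2$, and choose three noncollinear support points. For some $t>0$, every line is at distance at least $2t$ from one of them.

Let $y\ne y'$ and $0<\|y-v\|,\|y'-v\|\le M$. Let $\vartheta$ be the angle between $y-v$ and $y'-v$, and $h$ the distance from $v$ to the line through $y$ and $y'$. Then $\|y-v\|\|y'-v\|\sin\vartheta=h\|y-y'\|$. Using $1-\cos\vartheta\ge\frac12\sin^2\vartheta$, we get
$$
\langle S(y-v)-S(y'-v),y-y'\rangle=(\|y-v\|+\|y'-v\|)(1-\cos\vartheta)\ge\frac{h^2\|y-y'\|^2}{M^3}.
$$
The left side is nonnegative for every $v$. Integrate it over the ball of radius $t$ about the appropriate support point. This shows that $\|F(y)-F(y')\|\ge c'\|y-y'\|$ on each bounded set, with $c'>0$ depending on the set and on $\mu$.

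In particular, $F$ has a unique zero, so $\alpha<1$. By Lemma 6.2, $\alpha>0$ and $\{\rho\ge\alpha/2\}$ is bounded. For small $\xi$ and $\alpha-\xi\le\rho(y)<\alpha+\xi$, choose $y'$ with $F(y')=(1-\alpha-\xi)S(F(y))$. Then $\rho(y')=\alpha+\xi$ and $\|y-y'\|\le2\xi/c'$, which proves the assertion.

For the halfspace depth, the infimum over $u$ is attained, since $\mu$ has a density. So $\rho>0$ in the interior of the convex hull of the support. This interior has full measure, and hence $\alpha>0$. For both remaining depths, the level sets near $a(r)$ are therefore compact and convex. The region $R$ has positive volume, so it is the closure of its interior.

Let the ball of radius $t>0$ about $y$ lie in $R$. For the projection depth, this gives $O(y)\le\alpha^{-1}-1-t/\max s$. For the halfspace depth, both $\{v:\langle u,v-y\rangle\ge t\}$ and $\{v:\langle u,v-y\rangle\le0\}$ have mass at least $\alpha$. By connectedness, the open slab between them has positive mass. In both cases $\rho(y)>\alpha$.

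Thus $\{\psi\ge a(r)+\xi\}$ increases to a dense subset of $R$ as $\xi\downarrow0$, while $\{\psi\ge a(r)-\xi\}$ decreases to $R$. By compactness, both converge to $R$ in Hausdorff distance. ∎

**Proof of Lemma 6.4.** A log-concave density $f_0$ with distribution function $G_0$ and variance $\sigma_f^2$ satisfies
$$
\frac{\min(G_0,1-G_0)}{\sqrt3\,\sigma_f}\le f_0\le\frac1{\sigma_f}.
$$
See Bobkov (1999, Proposition 4.1) and Lovász and Vempala (2007, Lemma 5.5). If $t_1$ is a mode, unimodality gives $|t-t_1|f_0(t)\le1$. Also, $|t_1-t_0|\le\sqrt3\sigma_f$ (Johnson and Rogers, 1951).

Comparison of $\mu$ with $\nu$ now gives the two upper bounds in (a), as well as $G'\ge c\min(G,1-G)/\sigma_f$. Put $P=\min\{G(t),1-G(t)\}$. Either $|G(t+w)-G(t)|\ge P/2$, or $\min(G,1-G)\ge P/2$ between $t$ and $t+w$. The lower bound follows in both cases.

For (b), we have
$$
\mathbb Ee^{-s\sigma_g^2}=\prod_j(1+2s\lambda_j)^{-1/2}\le(1+2s\sigma^2)^{-1/2}.
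$$
Markov's inequality with $s=1/(2w^2\sigma^2)$ gives $\mathbb P(\sigma_g\le w\sigma)\le\sqrt e\,w$. If $\|v-y\|\le t$, then $\mathbb P(|g(v-y)|\le t)\ge2/3$. Hence, by (a),
$$
\tfrac23\,\mu\{v:\|v-y\|\le t\}\le\mathbb E_g\min(1,2Kt/\sigma_g)\le\sqrt e\,w+\frac{2Kt}{w\sigma}.
$$
Choose $w=\sqrt{t/\sigma}$. ∎

**Proof of Lemma 6.5.** Write $a_i=a(r_i)$, and assume $a_1>a_2$. By (6.1), the disjoint sets $D=B\cap\{\psi\ge a_1\}$ and $B\cap\{\psi\le a_2\}$ both have $\nu$-measure at least $q/(2K)$. The hypothesis with $t=1$ shows that $a_1-a_2\le L$.

For $0<t<(a_1-a_2)/L$, the set $(1-t)D+tB$ lies in $B\cap\{\psi>a_2\}$. Log-concavity gives
$$
\nu(a_2<\psi<a_1)\ge\nu(D)^{1-t}\nu(B)^t-\nu(D)\ge t\,\nu(D)\log\frac{\nu(B)}{\nu(D)}\ge\frac{tq^2}{4K^2}.
$$
By (6.1), the left side is at most $K(r_2-r_1)$. Let $t$ increase to $(a_1-a_2)/L$. ∎

**Proof of Lemma 6.6.** For (a), symmetrization with independent signs $\epsilon_i$ costs a factor $4$ in the second moment. After ordering the values $f(Y_i)$, the symmetrized supremum is bounded by the largest absolute partial sum of the $\epsilon_iW_i$. Doob's inequality bounds its second moment by $4\sum_iW_i^2\le4/k_n$.

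For (b), given the responses, $\sum_i\epsilon_iW_i\mathbb I(Y_i\in H)$ is sub-Gaussian for $k_n^{-1/2}$ times the $L^2(\mu_n)$ distance. Halfspaces have VC dimension $p+1$, so their entropy at scale $t\le1$ is at most $Cp\log(e/t)$ in every $L^2$ probability norm (van der Vaart and Wellner, 1996, Theorem 2.6.4). The indicators under consideration have norm at most $D=\min(1,v+Z_v)^{1/2}$, and $D\ge\sqrt v$. Symmetrization, Dudley's entropy bound and Jensen's inequality give
$$
\mathbb EZ_v\le\frac C{\sqrt{k_n}}\,\mathbb E\int_0^D\sqrt{p\log(e/t)}\,dt\le C\sqrt{\frac{V(v+\mathbb EZ_v)}{k_n}} .
$$
Solving this inequality for $\mathbb EZ_v$ proves (b). ∎

**Proof of Lemma 6.7.** For (a), move the center of the ball to the origin. Then $h\ge t$, and therefore
$$
(1-\xi/t)D(0)\subset D(-\xi),\qquad D(\xi)\subset(1+\xi/t)D(0).
$$
These inclusions give the bound in every norm.

For (b), Lemma 6.4(a) shows that the set has width at least $r/K$ in every direction. By John's theorem, it contains an ellipsoid whose dilate by $p$ contains the set. Every semiaxis of that ellipsoid is at least $r/(2Kp)$. ∎

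**Proof of Lemma 6.8.** Fix $u$, and let $G$ be the distribution function of $\langle u,\cdot\rangle$ under $\mu$. Its density and second moment are at most $K$. This gives $|m|\le C$ and $1/(4K)\le s\le C$.

Write $\kappa=\kappa(Q,\mu)$. Since $|G(m_Q)-1/2|\le\kappa$, Lemma 6.4(a) gives $|m_Q-m|\le C\kappa$ for small $\kappa$.

Let $J(t)=G(m+t)-G(m-t)$. As $J(s)=1/2$, one of $G(m\pm s)$ lies in $[1/4,3/4]$. Lemma 6.4(a) then gives $|J(s+w)-1/2|\ge c|w|$ for $|w|\le c$. The $Q$-probability of $\{|\langle u,\cdot\rangle-m_Q|\le t\}$ differs from $J(t)$ by at most $2\kappa+2K|m_Q-m|\le C\kappa$. Hence $|s_Q-s|\le C\kappa$.

These bounds are uniform in $u$, so $|O_Q-O|\le C\kappa(1+O)$. Taking logarithms completes the proof. ∎

**Proof of Lemma 6.9.** Put $t=\varepsilon/p$ and $v=(t/4)^{(p+1)/2}$. We first treat the uniform law on a convex body $D$, which we may scale to have volume one. Let
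$$
M_D(y)=\operatorname{vol}(D\cap(2y-D))=(\mathbb I_D*\mathbb I_D)(2y).
$$
The intersection is symmetric about $y$, so the depth of $y$ is at least $M_D(y)/2$. Also, $M_D$ vanishes outside $D$ and has integral $2^{-p}$.

Write $E^*$ for the centered ball with the volume of $E$. The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) gives $\int_EM_D\le\int_{E^*}M_{D^*}$. Taking $E=\{M_D>v\}$ shows that $\int(M_D-v)_+\le\int(M_{D^*}-v)_+$. Equivalently,
$$
\int\min(M_D,v)\ge\int\min(M_{D^*},v). \tag{A.2}
$$

For the unit ball, the intersection above is $\{y+w:\|w\|^2+2|\langle y,w\rangle|\le1-\|y\|^2\}$. If $\|y\|\le1-t$, it contains an ellipsoid with semiaxis $t/4$ along $y$ and semiaxes $\sqrt t/2$ in the other directions. The relative volume of this ellipsoid is $v$. So $M_{D^*}\ge v$ on a set of volume $(1-t)^p\ge1-\varepsilon$.

By (A.2), $\int_D\{1-\min(M_D/v,1)\}\le\varepsilon$. Hence $M_D\ge v/2$, and the depth is at least $v/4$, outside a subset of $D$ of volume at most $2\varepsilon$.

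Now let $f$ be the upper semicontinuous log-concave density of $\nu$, with maximum at $y_0$. For $s>0$, put
$$
D_s=\{f\ge f(y_0)e^{-s}\},\qquad w(s)=f(y_0)e^{-s}\operatorname{vol}D_s .
$$
Then $\nu$ is the mixture of the uniform laws $U_s$ on $D_s$, with mixing density $w$. Moreover, $\nu\ge w(s)U_s$ for each $s$, so $\rho_\nu\ge w(s)\rho_{U_s}$.

Log-concavity gives $(y_0+D_{2s})/2\subset D_s$, and hence $\operatorname{vol}D_{2s}\le2^p\operatorname{vol}D_s$. It follows that $\int e^{s/2}w(s)\,ds\le2^{p+1}$. By Jensen's inequality, the mixing law has mean at most $3p$. It thus gives mass at most $\varepsilon$ to $\{s>3p/\varepsilon\}$. It also gives mass at most $\varepsilon$ to $\{s\le3p/\varepsilon:w(s)<\varepsilon^2/(3p)\}$.

Combining this with the uniform case, we find that with $\nu$-probability at least $1-4\varepsilon$,
$$
\rho_\nu\ge\frac{\varepsilon^2}{12p}\Big(\frac\varepsilon{4p}\Big)^{(p+1)/2}\ge(c_\varepsilon/p)^{p/2}.
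$$
Replace $\varepsilon$ by $\varepsilon/4$. ∎
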